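# Which Feasible Regions Allow Inverse Optimization through Implicit Online Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse optimization infers the objective of a decision maker from observed decisions. Dong, Chen and Zeng do this online, taking one proximal step per observation on the squared distance between the observed and predicted decisions. Their guarantee needs this loss to be convex, which they verify only when no constraint is ever active. In this paper, we determine when the algorithm is consistent in the presence of active constraints. For a strongly convex quadratic program over a polytope, with an unknown linear term, it is consistent for all regular signal distributions if and only if the polytope is a zonotope inscribed in a sphere and its edges are eigenvectors of the Hessian. In that case the expected regret is $O(\sqrt T)$, and $O(\log T)$ under another learning rate. On a polytope that is not an inscribed zonotope, every strongly convex objective admits an instance with linear regret, even with one unknown parameter and no noise. Among smooth feasible regions, only bodies of constant width can escape this failure. We apply the results to consumer behavior, ranking and scheduling.

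## 1 Introduction

An organization that models its customers as optimizers usually judges the model by how well it predicts their decisions. The squared distance between the observed and the predicted decision is therefore a natural loss for inverse optimization, and its batch minimizer is risk consistent under noise [2]. Because the batch problem is expensive, Dong, Chen and Zeng [1] process one observation at a time with an implicit update. They prove $O(\sqrt T)$ regret and risk consistency under a condition whose role is to make the loss convex in the parameter.

That condition is restrictive. The one example given for it is a quadratic program whose solution is always interior [1, Appendix C.1]. Once constraints bind, convexity fails even for a single variable confined to an interval. Yet the algorithm performs well in the constrained experiments of [1].

We therefore ask: *for which feasible regions can the algorithm be trusted, whatever the distribution of the signals?* To rule out the trivial failure in which the estimate sits where the loss is flat, we let the signals contain an observed random cost shock. The answer then depends on the metric shape of the region. Boxes and permutahedra work, while triangles and oblique parallelograms do not.

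**Related work** Chen and Kılınç-Karzan [3] point out how narrow the convexity condition is, and avoid it by changing the loss. Li, Wu and Mao [4] use a convex Fenchel–Young surrogate for noisy decisions. For linear objectives and exact decisions, the work begun in [5] has reached optimal regret in objective value [6, 7]. These papers do not say when the original loss and update succeed. For regression with a scalar monotone link, the gradient of the risk is known to correlate with the parameter error [8, 9]. Our positive result follows that strategy, but for vector decisions monotonicity of the solution map is no longer enough.

On the geometric side, the projection of a ray onto a convex set is known to move steadily away from its starting point when the ray starts inside the set [10]. We need this for arbitrary starting points, which means that projected lines have increasing chords in the sense of [11]. Inscribed zonotopes were studied by Manecke and Sanyal [12], who characterize them by projections along edges and by sections. The inclusion (9) below is close to their observations. To our knowledge, the connection with nearest-point maps and with learning is new.

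**Our contributions** We show that, for any convex feasible region and strongly convex objective, the algorithm is consistent on every instance exactly when the solution map has increasing chords. We then classify the polytopes with this property and give a necessary condition for smooth regions, which is also sufficient in the plane for the Euclidean objective. The resulting regret bounds allow active constraints and include convergence of the parameter. Finally, we exhibit a spurious strict local minimum in the consumer model of [1], with three goods and two price vectors.

## 2 Problem setting

### 2.1 Decision making problem

Given a signal $u=(\Phi,w)\in\mathbb R^{n\times k}\times\mathbb R^n$, a decision maker with parameter $\theta\in\mathbb R^k$ solves

$$\min_{x\in X}\; f(x)-\langle\Phi\theta+w,\,x\rangle. \tag{DMP}$$

**Assumption 2.1.** The set $X\subset\mathbb R^n$ is compact and convex with nonempty interior. The function $f:\mathbb R^n\to\mathbb R$ is $\lambda$-strongly convex.

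Let $S(z)$ be the minimizer of $f(x)-\langle z,x\rangle$ over $X$, so that the decision is $S(\Phi\theta+w)$. A lower-dimensional region is handled inside its affine hull. Up to signs, the example in [1, Appendix C.1] is the case of a quadratic $f$, polyhedral constraints and $\Phi=I$.

### 2.2 Observations and regret

The learner knows $X$ and $f$. It receives independent, identically distributed pairs $(u_t,y_t)$, where

$$y_t=S(\Phi_t\theta^*+w_t)+\epsilon_t .$$

An *instance* consists of a set $\Theta$, a true parameter $\theta^*$ and a law of $(u,\epsilon)$ that satisfy the following.

**Assumption 2.2.**

- **(a)** $\Theta\subset\mathbb R^k$ is compact and convex, has diameter $D$, and contains $\theta^*$.
- **(b)** $\|\Phi\|\le\kappa$, and $\mathbb E[\Phi^\top\Phi]$ is positive definite.
- **(c)** Given $\Phi$, the shock $w$ has an everywhere positive density, and the total variation distance between the laws of $w$ and $w+a$ is at most $\nu\|a\|$ for all $a$.
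- **(d)** The noise $\epsilon$ is bounded, has mean zero, and is independent of $u$.

Every nondegenerate Gaussian shock satisfies (c). As in [1], the loss and the regret are

$$l(y,u,\theta)=\|y-S(\Phi\theta+w)\|^2,\qquad R_T=\sum_{t\le T}l(y_t,u_t,\theta_t)-\min_{\theta\in\Theta}\sum_{t\le T}l(y_t,u_t,\theta).$$

The learner is *risk consistent* if its average loss converges in probability to $\mathbb E\|\epsilon\|^2$. The excess risk is

$$F(\theta)=\mathbb E\,l(y,u,\theta)-\mathbb E\|\epsilon\|^2=\mathbb E\|S(\Phi\theta+w)-S(\Phi\theta^*+w)\|^2 .$$

Throughout, $B=\operatorname{diam}X+\sup\|\epsilon\|$ and $L=4B\kappa/\lambda$.

## 3 Learning the parameters

### 3.1 The shape of the loss function

The following property will replace convexity of the loss.

**Definition 3.1.** DMP has *increasing chords* if, for all $z,a\in\mathbb R^n$, the function $\tau\mapsto\|S(z+\tau a)-S(z)\|$ is nondecreasing on $[0,\infty)$.

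In words, scaling up an error in the cost never improves the predicted decision. The property always holds for $n=1$, and it is preserved under Cartesian products with separable objectives. It fails on an equilateral triangle. If the true decision is a vertex, a growing error can slide the prediction along the opposite side toward its midpoint, which lowers the loss.

A *zonotope* is a Minkowski sum of finitely many segments. It is *inscribed* if all its vertices lie on one sphere.

**Theorem 3.1 (Polytopes).** *Let $X$ be a polytope.*

*(a) If DMP has increasing chords for some $f$, then $X$ is an inscribed zonotope.*

*(b) Let $f(x)=\frac12x^\top Qx$ with $Q\succ0$. Then DMP has increasing chords if and only if $X$ is an inscribed zonotope and every edge of $X$ is parallel to an eigenvector of $Q$.*

**Remark 3.1.** Every finite reflection group gives an inscribed zonotope, as does every restriction of a reflection arrangement [12, Proposition 1.3]. The class is nevertheless small. For example, all its members are simple polytopes [12, Theorem 1.4].

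**Theorem 3.2 (Curved regions).** *Let $n\ge2$.*

*(a) If $X$ has a unique outer unit normal at each boundary point and DMP has increasing chords for some $f$, then $X$ has constant width. In particular, no ellipsoid other than a ball qualifies.*

*(b) For $f(x)=\frac12\|x\|^2$, every Euclidean ball and every planar body of constant width gives increasing chords.*

All proofs are in the supplementary material.

### 3.2 The implicit update

The algorithm of [1] starts from any $\theta_1\in\Theta$ and sets

$$\theta_{t+1}\in\arg\min_{\theta\in\Theta}\ \tfrac12\|\theta-\theta_t\|^2+\eta_t\,l(y_t,u_t,\theta). \tag{1}$$

The minimum is global, and ties are broken by any measurable rule. Unless stated otherwise, $\eta_t=c/\sqrt t$ for a constant $c>0$.

The loss can have concave kinks where the active constraints change, so the theory for weakly convex losses [13] does not apply. The next lemma shows that the update still behaves on average like a gradient step on $F$.

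**Lemma 3.3.** *On any instance, let $\theta^+$ be the update of a fixed $\theta\in\Theta$ with learning rate $\eta$, and put $\Gamma=\langle\theta-\theta^+,\theta^+-\theta^*\rangle$. Then $\|\theta^+-\theta\|\le2\eta L$ and*

$$\mathbb E\,\Gamma\ \ge\ \eta\langle\nabla F(\theta),\theta-\theta^*\rangle-C\eta^2,\qquad C=L^2\Big(1+\frac{\nu\kappa D}2\Big)+\frac{4L\kappa^2D}{\lambda^2}.$$

*If $\Theta$ contains the ball of radius $3\eta L$ around $\theta$, then also $\mathbb E\,\Gamma\le\eta\langle\nabla F(\theta),\theta-\theta^*\rangle+C\eta^2$.*

The proof compares the loss with its Moreau envelope and transfers a derivative onto the density of the shock. As a result, $C$ does not depend on the number of constraints.

### 3.3 Theoretical analysis

**Lemma 3.4.** *If DMP has increasing chords, then for every instance there is $\mu>0$ such that*

$$\langle\nabla F(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2\qquad\text{for all }\theta\in\Theta .$$

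**Remark 3.2.** In general $\mu$ comes from a compactness argument, but it can be explicit. Let $f=\frac\lambda2\|x\|^2$. Suppose that for each $\theta\in\Theta$, given $\Phi$, the decision is at distance at least $r$ from the boundary of $X$ with probability at least $\rho$. Then one may take

$$\mu=2\rho\lambda^{-2}\min\{1,\lambda r/(\kappa D)\}\,\lambda_{\min}(\mathbb E[\Phi^\top\Phi]),$$

and the density need not be positive everywhere. Thus the constraints need to be slack only some of the time.

**Theorem 3.5 (Regret bound).** *Suppose DMP has increasing chords.*

*(a) A noiseless observation never increases the distance from the estimate to $\theta^*$, whatever the learning rate.*

*(b) On every instance, $\theta^*$ is the only local minimizer of $F$ on $\Theta$. For every $\theta_1$ and $c$, the algorithm is risk consistent, with*

$$\mathbb E\|\theta_t-\theta^*\|^2=O(1/\sqrt t),\qquad \mathbb E R_T=O(\sqrt T).$$

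*With $\eta_t=c/t$ and $c\ge1/\mu$, these bounds become $O(1/t)$ and $O(\log T)$.*

**Theorem 3.6 (Linear regret).** *Suppose DMP does not have increasing chords.*

*(a) Some noiseless observation moves some estimate farther from $\theta^*$, for all small learning rates.*

*(b) For every $c>0$ and $\alpha\in(0,\frac12)$, there is an instance with $k=1$, constant $\Phi$, Gaussian $w$ and no noise, on which $F$ has a local minimizer other than $\theta^*$. Moreover, there is $F_0>0$ such that, for every $\theta_1$ outside a subinterval of $\Theta$ of relative length $\alpha$,*

$$\mathbb P\big(F(\theta_t)\ge F_0\text{ for all }t\big)\ge1-\alpha .$$

*For these $\theta_1$, $\mathbb E R_T\ge(1-\alpha)F_0T$ and the algorithm is not risk consistent.*

Theorems 3.1, 3.5 and 3.6 together answer our question for quadratic programs.

**Corollary 3.7 (Risk consistency).** *Let $X$ be a polytope, let $f(x)=\frac12x^\top Qx$ with $Q\succ0$, and fix $c>0$. The following are equivalent.*

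1. *The algorithm is risk consistent on every instance, from every starting point.*
2. *Its expected regret is $O(\sqrt T)$ on every instance, from every starting point.*
3. *On no instance does $F$ have a local minimizer other than $\theta^*$.*
4. *No noiseless observation moves an estimate farther from $\theta^*$.*
5. *$X$ is an inscribed zonotope whose edges are parallel to eigenvectors of $Q$.*

**Remark 3.3.** (i) The corollary concerns guarantees that hold on all instances. A particular instance on another polytope may behave well, as the experiments in [1] do. (ii) The obstruction belongs to the squared decision loss. It does not apply to the convex surrogates of [3, 4].

## 4 Applications to learning problems

### 4.1 Learning a consumer's utility

With two or more goods, a budget set is a simplex and not a zonotope, so Theorem 3.6 applies to it. In the consumer model of [1], however, the signal is the price vector and there is no cost shock. The same obstruction appears there.

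**Proposition 4.1.** *A consumer maximizes $\theta^{*\top}x-\frac12\|x\|^2$ subject to $x\ge0$ and $p^\top x\le10$, where $\theta^*=(1,1,7)$ and $\Theta=[0,10]^3$. The price vector is $(3,7,1)$ or $(1,2,5)$ with equal probability, and purchases are observed exactly. Then $\bar\theta=(4,8,8)$ is a strict local minimizer of the risk, with a positive definite Hessian and risk $12$. If $\theta_1$ is close to $\bar\theta$ and $c$ is small, then $\mathbb E R_T\ge12T$ for all $T$.*

At the first price vector, the consumer buys all three goods under both $\theta^*$ and $\bar\theta$. So the failure is not caused by a good that is never purchased.

### 4.2 Learning rankings and scheduling costs

The convex hull of the permutations of $(1,\dots,n)$ is an inscribed zonotope. Euclidean projection onto it is, up to sign and scale, the soft rank operator of [15]. Hence, on every instance, fitting linear scores to noisy soft ranks by squared error has no spurious local minimum, and Theorem 3.5 applies.

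More generally, consider jobs with processing times $q_1,\dots,q_n>0$ on one machine without idle time [16]. The convex hull of the vectors of completion times is the zonotope

$$X=q+\sum_{i<j}[\,q_ie_j,\ q_je_i\,].$$

Indeed, a generic linear function $m$ selects endpoints of these segments according to the order of the ratios $m_j/q_j$, and this choice is a schedule.

Integrating $\tau^2$ over the processing interval of each job shows that $\sum_jq_j(x_j-q_j/2)^2$ is the same for all schedules. So $X$ is inscribed for the norm $\|x\|_q^2=\sum_jq_jx_j^2$. If $f=\frac\lambda2\|x\|_q^2$ and the loss is measured in this norm, then a change of coordinates shows that the algorithm is consistent on every instance.

The weights matter. Suppose $n\ge3$ and $q_i\ne q_j$, and let $h$ be a third job. Consider the two edges that swap $i$ and $j$ in the orders $i,j,h,\dots$ and $h,i,j,\dots$. They differ by the translation $q_h(e_i+e_j)-(q_i+q_j)e_h$, whose inner product with their direction $q_ie_j-q_je_i$ is $q_h(q_i-q_j)\neq0$. Two chords of a sphere that are translates of each other differ by an orthogonal translation, so $X$ is not inscribed for the Euclidean norm. With the unweighted loss, every strongly convex objective therefore admits an instance with linear regret.

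## 5 Conclusions and final remarks

We have shown that the implicit update is consistent on all instances exactly when the solution map has increasing chords, and that among polytopes this singles out the inscribed zonotopes. The criterion can be checked before any data are collected. It can also guide the choice of norm in the loss, as in the scheduling example. We have not determined which bodies of constant width qualify in dimension three or more, and we have not treated unknown constraints.

---

# Supplementary material

## A Omitted preliminaries

Let $G(m)$ be the set of maximizers of $\langle m,\cdot\rangle$ on $X$, and let $N(x)$ be the normal cone of $X$ at $x$. For a face $G$, let $S_G(z)$ minimize $f-\langle z,\cdot\rangle$ over $G$. We use three standard facts, which also hold with $X$ replaced by a face.

**(P1)** $\lambda\|S(z)-S(z')\|^2\le\langle z-z',S(z)-S(z')\rangle$. In particular, $S$ is $1/\lambda$-Lipschitz. As the gradient of a convex function, it has a symmetric positive semidefinite Jacobian $J(z)$ almost everywhere. We put $J=0$ where $S$ is not differentiable.

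**(P2)** $S(z)=x$ if and only if $z\in\partial f(x)+N(x)$. In particular, $S$ maps onto $X$.

**(P3)** $S(z+rm)\to S_{G(m)}(z)$ as $r\to\infty$. Indeed, every limit point lies in $G(m)$, and the value of $f-\langle z,\cdot\rangle$ at $S(z+rm)$ is at most its value at any point of $G(m)$.

Write $z=\Phi\theta+w$ and $z^*=\Phi\theta^*+w$. Since $w$ has a density given $\Phi$, dominated convergence gives

$$\nabla F(\theta)=2\,\mathbb E\big[\Phi^\top J(z)(S(z)-S(z^*))\big]. \tag{2}$$

The function $J$ is bounded and measurable, so for each $\Phi$ the map $b\mapsto J(w+b)$ is continuous into $L^1$ of the law of $w$. Hence $F$ is continuously differentiable on $\mathbb R^k$.

Increasing chords imply

$$\langle S(z)-S(z^*),\,J(z)(z-z^*)\rangle\ge0 \tag{3}$$

for all $z^*,z\in\mathbb R^n$. Conversely, suppose (3) holds for all $z^*$ and almost all $z$. Then $\|S(\cdot)-S(z^*)\|^2$ is nondecreasing on almost every ray from $z^*$, and by continuity on every ray. So DMP has increasing chords.

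Increasing chords also imply that, for $x^*\in X$, $m^*\in N(x^*)$, $z\in\mathbb R^n$ and $r\ge0$,

$$\|S(z-rm^*)-x^*\|\ge\|S(z)-x^*\|. \tag{4}$$

To see this, take $\xi\in\partial f(x^*)$ and $z_R=\xi+Rm^*$, so that $S(z_R)=x^*$. The point $z+\frac rR(z-z_R)$ lies beyond $z$ on the ray from $z_R$, and it tends to $z-rm^*$ as $R\to\infty$.

Next we relate regret to excess risk:

$$\sum_{t\le T}\mathbb EF(\theta_t)\ \le\ \mathbb ER_T\ \le\ \sum_{t\le T}\mathbb EF(\theta_t)+2B^2k\log(3T)+LD. \tag{5}$$

Put $\Delta_t(\theta)=S(\Phi_t\theta+w_t)-S(\Phi_t\theta^*+w_t)$ and

$$M(\theta)=\sum_{t\le T}\big(2\langle\epsilon_t,\Delta_t(\theta)\rangle-\|\Delta_t(\theta)\|^2\big).$$

Then $\mathbb ER_T-\sum_t\mathbb EF(\theta_t)=\mathbb E\max_\Theta M$, which is nonnegative because $M(\theta^*)=0$. Hoeffding's lemma gives $\mathbb E\exp(M(\theta)/2B^2)\le1$. So the expected maximum of $M$ over a $D/T$-net of $\Theta$ with at most $(3T)^k$ points is at most $2B^2k\log(3T)$. Since $M$ is $LT$-Lipschitz, (5) follows.

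Finally, the law of large numbers for bounded martingale differences gives

$$\frac1T\sum_{t\le T}\big(l(y_t,u_t,\theta_t)-F(\theta_t)\big)\to\mathbb E\|\epsilon\|^2\quad\text{in probability.} \tag{6}$$

## B Omitted proofs

### B.1 Proof of Theorem 3.1

The case $n=1$ is immediate, so let $n\ge2$.

**Part (a).** Let $e$ be an edge with unit direction $g$. We first claim that

$$\langle g,m^*\rangle\,\langle g,x-x^*\rangle\le0\qquad\text{for all }x\in e,\ x^*\in X,\ m^*\in N(x^*). \tag{7}$$

We may assume $\langle g,m^*\rangle>0$. Add to $z$ in (4) a large multiple of a vector exposing $e$. By (P3), inequality (4) then holds with $S_e$ in place of $S$. By (P1) and (P3), as $r$ runs through $\mathbb R$, the point $S_e(-rm^*)$ moves continuously and monotonically along $e$ in direction $-g$, from one end to the other. Its distance from $x^*$ never decreases. Hence $\langle -g,x-x^*\rangle\ge0$ on $e$, which is (7).

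For a face $G$, write $\langle g,G\rangle$ for the interval of values of $\langle g,\cdot\rangle$ on $G$. Let $m\perp g$. For small $\varepsilon>0$ we have $G(m\pm\varepsilon g)\subseteq G(m)$. Applying (7) with $m^*=m\pm\varepsilon g$ and $x^*\in G(m^*)$ gives

$$\langle g,G(m)\rangle\supseteq\langle g,e\rangle .$$

This has two consequences.

- Every edge parallel to $g$ is exposed by some $m\perp g$. By symmetry, all these edges have the same interval $\langle g,e\rangle$. Call its length $\ell_g$.
- If $m\perp g$ is orthogonal to no other edge direction, then $G(m)$ is a vertex or an edge parallel to $g$. By the inclusion, it is an edge.

Let $Z=\sum_g\frac{\ell_g}2[-g,g]$, with one term for each edge direction. On each chamber of the arrangement of hyperplanes $g^\perp$, the maximizers of $\langle m,\cdot\rangle$ over $X$ and over $Z$ are unique and constant. When $m$ crosses $g^\perp$ at a generic point, toward the side of $g$, both maximizers jump by $\ell_gg$. Their difference is therefore the same in all chambers, so $X$ is a translate of $Z$.

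Translate so that $X=Z$. If $e=[x,x']$ is an edge, then so is $-e$, and thus $\langle g,e\rangle=-\langle g,e\rangle$. This says $\langle x'-x,x'+x\rangle=0$, that is, $\|x\|=\|x'\|$. Since the graph of a polytope is connected, $X$ is inscribed.

**Part (b).** Let $G$ be a face with direction space $V$, and let the columns of $U$ be a basis of $V$. Consider the points $z=Qx+m$, with $x$ in the relative interior of $G$ and $m$ in the relative interior of its normal cone. They form an open set, on which $S(z)=x$ and

$$J=U(U^\top QU)^{-1}U^\top ,$$

with $J=0$ for a vertex. As $G$ varies, these sets cover $\mathbb R^n$ up to a null set. Write $z^*=Qx^*+m^*$ with $x^*=S(z^*)$ and $m^*\in N(x^*)$, and put $\Delta=x-x^*$. Since $Jm=0$, the left side of (3) equals

$$\langle\Delta,JQ\Delta\rangle-\langle\Delta,Jm^*\rangle. \tag{8}$$

*Necessity.* By (a), only the eigenvector condition remains. Take $G$ to be a facet and $m^*=0$. As $x^*$ varies near $x$, the vector $\Delta$ fills a half-ball. So $\langle\Delta,JQ\Delta\rangle\ge0$ for all $\Delta\in\mathbb R^n$.

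The map $JQ$ fixes $V$ pointwise and annihilates $Q^{-1}m$. Taking $\Delta=Q^{-1}m+\varepsilon v$ with $v\in V$ gives

$$\varepsilon\langle Q^{-1}m,v\rangle+\varepsilon^2\|v\|^2\ge0\qquad\text{for all }\varepsilon\in\mathbb R .$$

Thus $Q^{-1}m\perp V$, so every facet normal is an eigenvector of $Q$. An edge direction is the orthogonal complement of a span of facet normals, and is therefore $Q$-invariant.

*Sufficiency.* Translating $X$ only translates the argument and the values of $S$. So let $X=\sum_j[-g_j,g_j]$, where each $g_j$ is an eigenvector of $Q$. The circumscribed sphere is unique, hence centered at $0$. Let $\Pi$ be the orthogonal projection onto $V$. We claim that

$$(I-\Pi)X+\Pi G\subseteq X. \tag{9}$$

Put $Z_V=\sum_{g_j\in V}[-g_j,g_j]$, which spans $V$. Call $m'\in V^\perp$ generic if it is orthogonal to no $g_j\notin V$. For such $m'$ we have $G(m')=c_{m'}+Z_V$ for some point $c_{m'}$, and $G$ is one of these faces.

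For each vertex $\zeta$ of $Z_V$, both $c_{m'}+\zeta$ and $c_{m'}-\zeta$ are vertices of $X$. They have equal norms, so $c_{m'}\perp\zeta$. Hence $c_{m'}\in V^\perp$ and $\Pi G=Z_V$. Generic vectors are dense in $V^\perp$, so every vertex of $(I-\Pi)X$ is some $c_{m'}$. Taking convex hulls proves (9).

The space $V$ is $Q$-invariant, so $J=\Pi Q^{-1}$, and (8) becomes

$$\|\Pi\Delta\|^2-\langle Q^{-1}m^*,\Pi\Delta\rangle .$$

For every $j$, the numbers $\langle Q^{-1}m^*,g_j\rangle$ and $\langle m^*,g_j\rangle$ have the same sign. So $Q^{-1}m^*$ and $m^*$ expose the same face, and $Q^{-1}m^*\in N(x^*)$. By (9), the point $x^*+\Pi\Delta=(I-\Pi)x^*+\Pi x$ lies in $X$. Therefore $\langle Q^{-1}m^*,\Pi\Delta\rangle\le0$, which proves (3). ∎

### B.2 Proof of Theorem 3.2

**Part (a).** For almost every $m$, the faces $G(m)=\{x\}$ and $G(-m)=\{x'\}$ are single points. Letting $r\to\infty$ in (4) gives $\|S(z)-x\|\le\|x'-x\|$ for all $z$. By (P2), $x'$ is a farthest point of $X$ from $x$, so $x'-x\in N(x')$. Also $-m\in N(x')$, so uniqueness of the normal makes $x-x'$ parallel to $m$.

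The Lipschitz function $W(m)=\max_X\langle m,\cdot\rangle-\min_X\langle m,\cdot\rangle$ has gradient $x-x'$ at such $m$. Its gradient is thus radial almost everywhere, so $W$ is constant on the unit sphere.

**Part (b).** We verify (3) for almost every $z$. If $z$ is interior to $X$, then $J=I$ and (P1) applies.

Otherwise we may assume $z\notin X$. Put $x=S(z)$ and $m=z-x\neq0$. Then $Jm=0$ by (P2). Let $\Pi$ project onto $m^\perp$. We have $J=\beta\Pi$ with $\beta\ge0$: in the plane because $J$ is symmetric and positive semidefinite, and for a ball by direct differentiation. With the notation of (8), the left side of (3) is

$$\beta\big(\|\Pi\Delta\|^2-\langle m^*,\Pi\Delta\rangle\big).$$

Let $X$ have constant width $W$, which is also its diameter. A point $x'\in G(-m)$ satisfies $\langle m,x-x'\rangle=W\|m\|$, so $x'=x-Wm/\|m\|$. The point $x^*+\Pi\Delta$ is the orthogonal projection of $x^*$ onto the line through $x$ and $x'$. It lies between them, hence in $X$. So $\langle m^*,\Pi\Delta\rangle\le0$. ∎

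### B.3 Proof of Lemma 3.3

Put $v=\theta-\theta^*$ and define

$$\delta(y,u)=\max_{\theta'\in\Theta}\Big\{l(y,u,\theta)-l(y,u,\theta')-\frac{\|\theta'-\theta\|^2}{2\eta}\Big\}.$$

The update $\theta^+$ attains this maximum. Whenever $\|\Phi\|\le2\kappa$, the loss is $L$-Lipschitz in the parameter. Hence $0\le\delta\le\eta L^2/2$, and every maximizer satisfies $\|\theta'-\theta\|\le2\eta L$.

*Step 1: dilation about $\theta^*$.* For $0<|s|\le\frac12$, let

$$u^s=\big((1+s)\Phi,\ w-s\Phi\theta^*\big),\qquad \theta^s=\theta^*+\frac{\theta^+-\theta^*}{1+s}.$$

Then $l(y,u^s,\theta)=l(y,u,\theta+sv)$ and $l(y,u^s,\theta^s)=l(y,u,\theta^+)$. Moreover,

$$\|\theta^s-\theta\|^2-\|\theta^+-\theta\|^2=\frac{2s\,\Gamma}{1+s}+\frac{s^2\|\theta^+-\theta^*\|^2}{(1+s)^2}.$$

If $\theta^s\in\Theta$, we may use it as a candidate in $\delta(y,u^s)$, which gives

$$\delta(y,u^s)-\delta(y,u)\ \ge\ l(y,u,\theta+sv)-l(y,u,\theta)-\frac{s\,\Gamma}{(1+s)\eta}-\frac{2s^2D^2}{\eta}. \tag{10}$$

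*Step 2: the left side of (10) has a small mean.* Let

$$\tilde u=(\Phi,\ w+s\Phi v),\qquad \tilde y=S(\Phi\theta^*+w+s\Phi v)+\epsilon .$$

We make three comparisons, restricting each maximum to $\|\theta'-\theta\|\le2\eta L$.

At parameter $\theta'$, the arguments of $S$ under $u^s$ and $\tilde u$ differ by $s\Phi(\theta'-\theta)$. The loss is $2B/\lambda$-Lipschitz in that argument, so

$$|\delta(y,u^s)-\delta(y,\tilde u)|\le|s|\eta L^2 .$$

The difference $l(y,\tilde u,\theta)-l(y,\tilde u,\theta')$ is affine in $y$, with gradient of norm at most $4\eta L\kappa/\lambda$. Since $\|y-\tilde y\|\le|s|\kappa D/\lambda$,

$$|\delta(y,\tilde u)-\delta(\tilde y,\tilde u)|\le4|s|\eta L\kappa^2D/\lambda^2 .$$

The pair $(\tilde u,\tilde y)$ is the observation produced by the shock $w+s\Phi v$. Conditioning on $(\Phi,\epsilon)$ and using Assumption 2.2(c),

$$|\mathbb E\delta(\tilde y,\tilde u)-\mathbb E\delta(y,u)|\le\nu|s|\kappa D\,\eta L^2/2 .$$

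The three bounds add up to $C\eta|s|$.

*Step 3: the limit.* Taking expectations in (10) yields

$$\frac{s\,\mathbb E\Gamma}{(1+s)\eta}\ \ge\ F(\theta+sv)-F(\theta)-C\eta|s|-\frac{2s^2D^2}\eta .$$

For $s>0$, convexity gives $\theta^s\in\Theta$. Dividing by $s$ and letting $s\downarrow0$ proves the lower bound. If $\Theta$ contains the stated ball, then $\theta^s\in\Theta$ also for all small $s<0$, uniformly over observations. Letting $s\uparrow0$ proves the upper bound. ∎

### B.4 Proof of Lemma 3.4 and Remark 3.2

Write $\theta=\theta^*+\tau\omega$ with $\|\omega\|=1$ and $0\le\tau\le D$, and put $a=\Phi\omega$. By (2) and Fubini's theorem, $\langle\nabla F(\theta),\theta-\theta^*\rangle=\tau^2H(\tau,\omega)$, where

$$H(\tau,\omega)=2\,\mathbb E\int_0^1\langle J(z^*+\tau a)a,\ J(z^*+\sigma\tau a)a\rangle\,d\sigma .$$

By the $L^1$ continuity noted after (2), $H$ is continuous on its compact domain. It remains to show that $H>0$.

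With positive probability $a\ne0$. Fix such an $a$ and a line parallel to it, and put $\gamma(r)=S(z+ra)$. By (P1) and (P3), $\langle a,\gamma(r)\rangle$ is nondecreasing, with limits $\min_X\langle a,\cdot\rangle$ and $\max_X\langle a,\cdot\rangle$. These limits differ, so $\gamma'\ne0$ on a set of positive measure. Since the density of $w$ is positive, $H(0,\omega)>0$.

For $\tau>0$, put $\Delta(r)=\gamma(r)-\gamma(r-\tau)$. Increasing chords, applied from each end of the chord, give

$$\langle\gamma'(r),\Delta(r)\rangle\ge0,\qquad\langle\gamma'(r-\tau),\Delta(r)\rangle\ge0$$

almost everywhere. The derivative of $\|\Delta\|^2$ is twice the first expression minus twice the second.

Suppose the first expression vanished almost everywhere. Then $\|\Delta\|$ would be nonincreasing. But (P1) gives $\lambda\|\Delta(r)\|^2\le\langle a,\Delta(r)\rangle\to0$ as $r\to-\infty$. So $\Delta\equiv0$ and $\gamma$ is periodic, which contradicts the distinct limits above. Thus, on every line parallel to $a$, the first expression is nonnegative and is positive on a set of positive measure. By (2), $H(\tau,\omega)>0$.

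For Remark 3.2, put $a=\Phi(\theta-\theta^*)$ and $\sigma=\min\{1,\lambda r/(\kappa D)\}$. On the stated event, $S(z')=z'/\lambda$ whenever $\|z'-z\|\le\lambda r$. So (P1) gives

$$\langle J(z)a,\ S(z)-S(z-a)\rangle\ge\lambda^{-1}\langle a,\ S(z)-S(z-\sigma a)\rangle=\sigma\|a\|^2/\lambda^2 .$$

Off that event, the left side is nonnegative by (3). Now apply (2). ∎

### B.5 Proof of Theorem 3.5

Every update satisfies

$$\|\theta^+-\theta^*\|^2=\|\theta-\theta^*\|^2-2\Gamma-\|\theta^+-\theta\|^2. \tag{11}$$

**Part (a).** For a noiseless observation, moving from $\theta^+$ toward $\theta^*$ does not increase the loss. By optimality in (1), this move cannot decrease the distance to $\theta$. Hence $\Gamma\ge0$, and (11) gives the claim.

**Part (b).** By Lemma 3.4, $\theta^*-\theta$ is a feasible descent direction at each $\theta\ne\theta^*$. So there is no other local minimizer.

Let $A_t=\mathbb E\|\theta_t-\theta^*\|^2$. Lemmas 3.3 and 3.4, together with (11), give

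$$A_{t+1}\le(1-2\mu\eta_t)A_t+2C\eta_t^2 .$$

For either learning rate there is $t_0$ such that $2\mu\eta_t\le1$ and $\eta_t-\eta_{t+1}\le\mu\eta_t^2$ for all $t\ge t_0$. Put $K=\max\{D^2/\eta_{t_0},\,2C/\mu\}$. Then $A_t\le K\eta_t$ for $t\le t_0$. The bound persists by induction, because

$$A_{t+1}\le K\eta_t-\mu K\eta_t^2\le K\eta_{t+1}.$$

Since $F(\theta)\le(\kappa/\lambda)^2\|\theta-\theta^*\|^2$, the regret bounds follow from (5), and risk consistency follows from (6). ∎

### B.6 Proof of Theorem 3.6

After rescaling a violating direction, there are $z_0$, $a\ne0$ and $\tau_1\in(0,1)$ such that

$$\psi(\tau)=\|S(z_0+\tau a)-S(z_0)\|^2\qquad\text{satisfies}\qquad\psi(\tau_1)>\psi(1).$$

Take $\Theta=[0,1/\alpha]$, $\theta^*=0$, $\Phi=a$ and $\epsilon=0$.

**Part (a).** For $w=z_0$ the loss is $\psi$. It is Lipschitz, so $\psi'(\theta)<0$ at some $\theta\in(\tau_1,1)$. For small $\eta$, the update from $\theta$ stays close to $\theta$. Nearby points to the left have a larger objective value in (1) than $\theta$, and some points to the right have a smaller one. Thus $\theta^+>\theta$.

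**Part (b).** Let $w\sim\mathcal N(z_0,\sigma^2I)$, with $\sigma>0$ small enough that $F(\tau_1)>F(1)$. This defines an instance. Any minimizer of $F$ on $[\tau_1,1/\alpha]$ differs from $\tau_1$, and so is a local minimizer on $\Theta$.

By (P3), $S$ is not periodic in direction $a$. Since $S$ is continuous and the density is positive, $F(\theta)>0$ for $\theta>0$. Put $F_0=\min_{[\tau_1,1/\alpha]}F>0$. As $F$ is continuously differentiable, there are $\beta>0$ and a compact interval $I\subset(\tau_1,1)$ of length $|I|>0$ on which $F'\le-2\beta$. We show that the iterates are unlikely to cross $I$, by a drift argument in the style of [14].

First suppose $c$ is small. Put $Y_t=\theta_t-\theta_{t+1}$, so that $|Y_t|\le2L\eta_t\le|I|/2$ and $\Gamma=\theta_tY_t-Y_t^2$. Let $\mathbb E_t$ denote expectation given the past. When $\theta_t\in I$, the upper bound in Lemma 3.3 gives

$$\theta_t\,\mathbb E_tY_t\le-2\beta\eta_t\theta_t+(C+4L^2)\eta_t^2 .$$

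For small $c$, this implies $\mathbb E_tY_t\le-\beta\eta_t$.

Let $c_0=\min\{1/(2L),\,\beta/(4L^2)\}$ and fix a round $j$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E_t\exp(c_0Y_t/\eta_j)\le1$ whenever $t\ge j$ and $\theta_t\in I$. Thus

$$\exp\Big(\frac{c_0}{\eta_j}\sum_{i=j}^tY_i\,\mathbf 1\{\theta_i\in I\}\Big),\qquad t\ge j,$$

is a supermartingale with mean at most one.

Suppose $\theta_1\ge1$ and some iterate falls below $I$. Let $\theta_{t+1}$ be the first to do so, and let $\theta_{j-1}$ be the last earlier iterate above $I$. Then $\theta_j,\dots,\theta_t\in I$, and $\theta_j$ lies in the upper half of $I$. Hence $\sum_{i=j}^tY_i\ge|I|/2$. By the maximal inequality and a union bound over $j$, the probability of this event is at most

$$\sum_{j\ge1}\exp\Big(-\frac{c_0|I|\sqrt j}{2c}\Big).$$

This is at most $\alpha$ when $c$ equals a sufficiently small value $c'$.

For the given $c$, put $\varrho=\sqrt{c'/c}$ and replace $(\Phi,\Theta)$ by $(\varrho\Phi,\Theta/\varrho)$. In the variable $\varrho\theta$, the algorithm with constant $c$ on the new instance is the algorithm with constant $c'$ on the old one. This proves the probability bound. The remaining claims follow from (5) and (6). ∎

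## C Omitted example

### C.1 Proof of Proposition 4.1

If the bundle $(\theta-\beta p)_+$ costs exactly $10$ for some $\beta>0$, then it is optimal by the KKT conditions. Write $d=\theta-\bar\theta$.

At $p=(3,7,1)$, the true purchase is $\theta^*-\frac7{59}p=\frac1{59}(38,10,406)$, which is positive. Since $\bar\theta=\theta^*+p$, the parameter $\bar\theta$ predicts the same purchase. For small $d$, the loss is

$$\|d\|^2-\langle p,d\rangle^2/59 .$$

At $p'=(1,2,5)$, the true purchase is $(\theta^*-p')_+=(0,0,2)$. Since $\bar\theta-2p'=(2,4,-2)$, the parameter $\bar\theta$ predicts $(2,4,0)$. For small $d$, the prediction is $(2,4,0)+\frac15(2d_1-d_2)(2,-1,0)$, and the loss is

$$24+(2d_1-d_2)^2/5 .$$

The first quadratic form vanishes only on multiples of $p$, and the second is positive at $p$. So the risk equals $12$ plus a positive definite quadratic form in $d$.

Choose $r>0$ so that the ball of radius $2r$ around $\bar\theta$ lies in $\Theta$ and both formulas hold on it. The loss is bounded, so for small $c$ every step has length at most $r$. On this ball, both losses are nondecreasing along rays from $\bar\theta$. The argument of B.5(a), with $\bar\theta$ in place of $\theta^*$, shows that an iterate within distance $r$ of $\bar\theta$ never moves farther from it. Every round therefore has expected loss at least $12$, while $\theta^*$ has loss zero. ∎
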